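\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{From fluctuation--dissipation relations to ultrametricity:\\ a thermodynamic characterization of multiscale measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multiscale measure obeys a fluctuation--dissipation relation with one temperature for each level of its hierarchy. We solve the converse problem. We assume only that the response of a system, measured against its covariance, has finitely many eigenvalues that do not depend on the Hamiltonian. On a finite configuration space we classify all such systems. They are trees built from Gibbs measures and from two exceptional families, which are not hierarchical. Multiscale measures are exactly the solutions in which bounded perturbations change probabilities by bounded factors. On an arbitrary space, competition between configurations forces both the hierarchy and the ordering of its temperatures. As a consequence, a random probability measure with finitely many effective temperatures, invariant under small tilts, is a Ruelle probability cascade.
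\end{abstract}

\section{Introduction}

Multiscale measures describe systems whose variables equilibrate one level after another, each level at its own temperature. They appear as stationary states of dynamics coupled to several baths \cite{CK,CCKM}, and their defining recursion underlies the Parisi solution of mean-field spin glasses \cite{Guerra,PanBook}. Camilli, Contucci and Mingione \cite{CCM} derived them from a weighted maximum-entropy principle and from a reinforced multinomial process. They also showed that the linear response splits into levels, each in fluctuation--dissipation balance at its own temperature. In all these derivations the hierarchy is part of the input.

What one measures in a glassy system is a set of effective temperatures, that is, ratios between responses and correlations \cite{CKP}. A hierarchy is then inferred from them. Cugliandolo and Kurchan \cite{CK} proposed a scenario of reciprocity and nested partial equilibria, and left open whether it is the most general one. Kurchan \cite{Kurchan} gave a physical argument, based on stochastic stability, that temperatures common to all observables require separated time scales.

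Here we pose the static form of this question and answer it. Let $P$ be a function of the Hamiltonian $H$ whose gradient is a probability measure $p_H$. Suppose that
\begin{equation}\label{eq:intro}
D^2P(H)[f,g]=\sum_{k=1}^r\zeta_k\,\mathrm{Cov}_{p_H}\big(\pi_k(H)f,\pi_k(H)g\big),
\end{equation}
where the $\pi_k(H)$ are complementary orthogonal projections and the inverse temperatures $\zeta_k>0$ do not depend on $H$. The projections are unknown and may depend on $H$ in any way. Thus \eqref{eq:intro} is a nonlinear system of partial differential equations for $P$, in which no tree or ordering of the variables appears. We obtain the following results.
\begin{enumerate}
\item[(i)] Every solution has an explicit normal form, in which $p_H$ is a product of $r$ factors, one for each temperature (Theorems \ref{thm:normal} and \ref{thm:converse}).
\item[(ii)] On a finite space, every solution is a tree of elementary blocks of three kinds: Gibbs, linear and interlacing (Theorem \ref{thm:class}). Blocks of the last two kinds are in general not hierarchical, so effective temperatures alone do not imply a hierarchy.
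\item[(iii)] On a finite space, multiscale measures are precisely the solutions that are stable under bounded perturbations (Theorem \ref{thm:stable}).
\item[(iv)] On any space, suppose that favouring a set of configurations never favours a disjoint set. Then the solution is a multiscale measure whose slower levels are hotter, as in the Parisi scheme (Theorem \ref{thm:comp}).
\item[(v)] Every quenched average has this last property. Hence a random probability measure satisfying \eqref{eq:intro} for small $H$ is a Ruelle cascade (Theorem \ref{thm:rpc}).
\end{enumerate}

The closest predecessors of (v) characterize Poisson--Dirichlet weights and Ruelle cascades \cite{Ruelle} by an invariance in law under random evolutions \cite{RA,AA}, or by the Ghirlanda--Guerra identities \cite{GG,PanUltra}. Those hypotheses constrain any number of replicas and, for cascades, refer to a given overlap. Ours uses deterministic perturbations and concerns only the spectrum of a two-replica operator. It involves no overlap, and the tree is constructed from the eigenspaces. The classification (ii) has a counterpart in the Kalnins--Miller description of separable coordinates on spheres \cite{KM}, where trees of elliptic coordinates also occur. Other related ideas are credited where they are used.

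Section \ref{sec:def} contains the definitions and the two basic examples. The normal form is derived in Section \ref{sec:normal}, and finite spaces are treated in Section \ref{sec:finite}. Sections \ref{sec:comp} and \ref{sec:rpc} prove (iv) and (v); they do not depend on Section \ref{sec:finite}.

\section{Definitions}\label{sec:def}

Let $(X,\mathcal X,q)$ be a probability space and let $L=L^\infty(q)$ be the space of real Hamiltonians and observables. If $X$ is finite, $q$ is assumed to have full support. We write $\av{\cdot}$ for the average under $q$, $\|\cdot\|$ for the norm of $L^2(q)$, and $L_0=\{f\in L:\av f=0\}$. The notation $u\gg0$ means that $u\in L$ has positive essential infimum. As in \cite{CCM}, $H$ is minus the energy.

\subsection{Response and effective temperatures}

\begin{definition}[Pressure]
Let $\Omega\subseteq L$ be a connected open set containing $0$. A smooth function $P:\Omega\to\R$ with $P(0)=0$ is a \emph{pressure} if there is a smooth map $\theta:\Omega\to L$, with $\theta(0)=0$, such that $p_H=e^{\theta(H)}q$ is a probability measure and $DP(H)[f]=\av f_H$. Here $\av\cdot_H$ is the average under $p_H$. The \emph{response operator} is $M_H=D\theta(H)$.
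\end{definition}

One has $D^2P(H)[f,g]=\av{f\,M_Hg}_H$. Hence $M_H$ is symmetric in $L^2(p_H)$, which is the static reciprocity relation, and $M_H1=0$.

\begin{definition}[Multithermal pressure]
A pressure is \emph{multithermal} if there are constants $0<\zeta_1<\dots<\zeta_r$ such that, for all $H\in\Omega$,
\begin{equation}\label{eq:dec}
L=\R\oplus E_1(H)\oplus\dots\oplus E_r(H),\qquad E_k(H)=\ker(M_H-\zeta_k).
\end{equation}
We set $c_k=1/\zeta_k$ and $E_k=E_k(0)$.
\end{definition}

An equivalent condition is that $\prod_k(M_H-\zeta_k)$ annihilates all functions centered under $p_H$. For $f\in E_k(H)$ and every observable $O$ one has the fluctuation--dissipation relation
\[
\frac{d}{d\lambda}\av O_{H+\lambda f}\Big|_{\lambda=0}=\zeta_k\,\mathrm{Cov}_{p_H}(O,f).
\]
The decomposition \eqref{eq:dec} is orthogonal in $L^2(p_H)$. Its projections $\pi_0(H)=\av\cdot_H$, $\pi_1(H),\dots,\pi_r(H)$ are fixed polynomials in $M_H$, so they are bounded on $L$ and smooth in $H$. Some of the $E_k$ are allowed to be zero.

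\begin{definition}
A pressure defined on all of $L$ is \emph{stable} if
\[
\sup\big\{\|\theta(H)-\theta(H')\|_\infty:\ \|H-H'\|_\infty\le1\big\}<\infty .
\]
It is \emph{competitive} if $D^2P(H)[f,g]\le0$ for all $H$ and all $f,g\ge0$ with $fg=0$.
\end{definition}

\subsection{Examples}\label{sec:examples}

\paragraph{Multiscale pressures.}
Let $\F_0\subseteq\dots\subseteq\F_R=\mathcal X$ be a filtration with $\F_0$ trivial. Let $\zeta_1,\dots,\zeta_R$ be positive numbers, not necessarily ordered or distinct. The associated \emph{multiscale pressure} is $P=P_0$, where
\begin{equation}\label{eq:rec}
P_R=H,\qquad e^{\zeta_\ell P_{\ell-1}}=\E_q\big[e^{\zeta_\ell P_\ell}\,\big|\,\F_{\ell-1}\big].
\end{equation}
This is the definition in \cite{CCM}, with an a priori measure and a general tree. Here $\theta=\sum_\ell\zeta_\ell(P_\ell-P_{\ell-1})$. Each $P_\ell$ is $1$-Lipschitz for $\|\cdot\|_\infty$, so $P$ is stable.

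Let $\E_H^\ell$ be the conditional expectation under $p_H$ given $\F_\ell$. Backward induction gives $DP_\ell(H)=\E^\ell_H$. Therefore, with $\zeta_0=0$,
\begin{equation}\label{eq:Mms}
M_H=\sum_{\ell=1}^R\zeta_\ell\big(\E_H^\ell-\E_H^{\ell-1}\big)=\zeta_R-\sum_{\ell=0}^{R-1}(\zeta_{\ell+1}-\zeta_\ell)\,\E_H^\ell ,
\end{equation}
as in \cite[Proposition 1]{CCM}. The first expression shows that $P$ is multithermal. The second shows that it is competitive when the $\zeta_\ell$ increase.

\paragraph{Quenched pressures.}
Let $G$ be a random probability measure on $X$, for instance the Gibbs measure of a disordered system, and let $q=\E G$. Put
\begin{equation}\label{eq:quenched}
P(H)=\E\log G(e^H),\qquad G_H(f)=\frac{G(e^Hf)}{G(e^H)} .
\end{equation}
Define the positive contraction $\mathcal E:L^\infty(\mathbb P)\to L$ by $\E[Y\,G(f)]=\av{f\,\mathcal EY}$. Then $P$ is a pressure, with $p_H=\E G_H$ and $\theta(H)=H+\log\mathcal E\big(1/G(e^H)\big)$. In particular $\theta$ is real analytic on $L$. Differentiating twice gives
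\begin{equation}\label{eq:K}
M_H=1-K_H,\qquad \av{f\,K_Hg}_H=\E\big[G_H(f)\,G_H(g)\big].
\end{equation}
The operator $K_H$ is the conditional expectation of one replica given another. It preserves positivity, so every quenched pressure is competitive.

\section{The normal form of a multithermal pressure}\label{sec:normal}

\subsection{A product rule for the eigenspaces}

Constant temperatures impose an algebraic constraint on the eigenspaces at each single $H$.

\begin{proposition}\label{prop:product}
Let $P$ be multithermal and let $H\in\Omega$. For $k\ne l$,
\begin{equation}\label{eq:product}
E_k(H)\cdot E_l(H)\subseteq E_k(H)\oplus E_l(H).
\end{equation}
Moreover, for $f\in E_k(H)$ and $\phi\in L$, with all projections taken at $H$,
\begin{equation}\label{eq:rot}
\big(D\pi_k(H)[\phi]\big)f=-(1-\pi_k)\big(\zeta_k(\pi_k\phi)f\big).
\end{equation}
\end{proposition}

\begin{proof}
In this proof $\av\cdot$, $\|\cdot\|$, $L_0$, $E_k$ and $\pi_k$ all refer to $p_H$. Let $A=\sum_{k\ge1}c_k\pi_k$, which is the inverse of $M_H$ on $L_0$. By the inverse function theorem there is a smooth map $\Delta$, defined near $0$ in $L_0$ and with values in $L_0$, such that
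\[
p_{H+\Delta(\eta)}=(1+\eta)\,p_H,\qquad \Delta(0)=0,\qquad D\Delta(0)=A .
\]
Introduce the Legendre transform of $P$ and the relative entropy,
\[
s(\eta)=\av{(1+\eta)\Delta(\eta)}-P(H+\Delta(\eta)),\qquad s_0(\eta)=\av{(1+\eta)\log(1+\eta)} .
\]
Then $Ds(\eta)[h]=\av{h\,\Delta(\eta)}$. If $A_\eta$ denotes the operator $A$ at $H+\Delta(\eta)$, then
\begin{equation}\label{eq:hess}
D^2(s-c_ks_0)(\eta)[g,h]=\Big\langle h\,(A_\eta-c_k)\frac g{1+\eta}\Big\rangle .
\end{equation}
Define the symmetric trilinear forms
\begin{equation}\label{eq:T}
T_k(f,g,h)=D^3(s-c_ks_0)(0)[f,g,h]=D^3s(0)[f,g,h]+c_k\av{fgh}.
\end{equation}

Fix $f\in E_k$ and $g\in L_0$. Put
\[
\varphi_t=(1+tg)\,\pi_k\big(H+\Delta(tg)\big)f\in L_0,\qquad \mathcal B_t=D^2(s-c_ks_0)(tg).
\]
Then $\varphi_0=f$, and $\mathcal B_t[\varphi_t,\cdot\,]=0$ by \eqref{eq:hess}. Write
\[
\psi=\dot\varphi_0=fg+\dot\pi_kf,\qquad \dot\pi_k=D\pi_k(H)[Ag].
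\]
Differentiating the identity $\mathcal B_t[\varphi_t,h]=0$ once gives
\begin{equation}\label{eq:first}
T_k(f,g,h)=-\av{h\,(A-c_k)\psi},\qquad h\in L_0 .
\end{equation}
Differentiating it twice, taking $h=f$ and using \eqref{eq:first} gives
\begin{equation}\label{eq:second}
D^4(s-c_ks_0)(0)[f,f,g,g]=-2T_k(f,g,\psi)=2\av{\psi\,(A-c_k)\psi}.
\end{equation}
By \eqref{eq:first}, $T_k$ vanishes whenever two of its arguments lie in $E_k$.

Now let $g\in E_l$ with $l\neq k$, so that $\av{fg}=0$. Put $e_m=\pi_m(fg)$ and, for $m\ne k$,
\[
w_m=(c_m-c_k)(e_m-\pi_m\psi)\in E_m .
\]
By \eqref{eq:T} and \eqref{eq:first}, $\av{w_mh}=T_m(f,g,h)$ for all $h\in E_m$. Hence $w_l=0$, and for $m\ne k,l$ the vector $w_m$ is unchanged if the roles of $f$ and $g$ are exchanged. Since $D^4s_0(0)[f,f,g,g]=2\av{f^2g^2}=2\sum_m\|e_m\|^2$, identity \eqref{eq:second} becomes
\[
\tfrac12D^4s(0)[f,f,g,g]=\sum_mc_m\|e_m\|^2+\sum_{m\ne k,l}\Big(\frac{\|w_m\|^2}{c_m-c_k}-2\av{e_mw_m}\Big).
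\]
Exchanging $f$ and $g$ and subtracting, we find
\begin{equation}\label{eq:cartan}
\sum_{m\ne k,l}\frac{\|w_m\|^2}{(c_m-c_k)(c_m-c_l)}=0 .
\end{equation}
This is an analogue of Cartan's identity for isoparametric hypersurfaces \cite{Cartan}.

We prove by induction on $|k-l|$ that $T_m=0$ on $E_k\times E_l\times E_m$ for every $m\ne k,l$. Suppose first that $m$ lies between $k$ and $l$. The induction hypothesis for the pairs $(k,m)$ and $(m,l)$ says that $T_l$ and $T_k$ vanish on this product. The right side of \eqref{eq:T} is affine in the temperature, so $T_m$ vanishes there too. The remaining terms of \eqref{eq:cartan} have positive denominators, so they vanish as well. This completes the induction.

Thus, for distinct $k,l,m$, both $T_k$ and $T_l$ vanish on $E_k\times E_l\times E_m$. Their difference is $(c_k-c_l)\av{fgh}$, which proves \eqref{eq:product}.

We turn to \eqref{eq:rot}. If $g\in E_l$ with $l\ne k$, all the $w_m$ are zero and $\psi-fg$ is centered. Hence $(1-\pi_k)\dot\pi_kf=0$. If $g\in E_k$, then $\psi\in E_k$ by \eqref{eq:first}, and so $(1-\pi_k)\dot\pi_kf=-(1-\pi_k)(fg)$. Differentiating $\pi_k^2=\pi_k$ gives $\pi_k\dot\pi_kf=0$. By linearity, \eqref{eq:rot} holds for $\phi=Ag$ with any $g\in L_0$. For constant $\phi$ both sides vanish.
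\end{proof}

\begin{definition}[Splitting]
A \emph{splitting} of $q$ is an orthogonal decomposition $L_0=E_1\oplus\dots\oplus E_r$ such that $E_k\cdot E_l\subseteq E_k\oplus E_l$ for $k\ne l$. Equivalently, $\av{fgh}=0$ whenever $f,g,h$ lie in three different summands.
\end{definition}

For any splitting and any index set $I$, induction on $|I|$ gives
\begin{equation}\label{eq:prod}
u_k\in1+E_k\ \ (k\in I)\quad\Longrightarrow\quad\prod_{k\in I}u_k\in1+\bigoplus_{k\in I}E_k .
\end{equation}

\subsection{Integration of the equations}

\begin{theorem}[Normal form]\label{thm:normal}
Let $P$ be multithermal. Then $(E_k)$ is a splitting of $q$. For every $H\in\Omega$ there are $u_k\in1+E_k$, $u_k\gg0$, such that
\begin{equation}\label{eq:normal}
H=P(H)+\sum_{k}c_k\log u_k,\qquad p_H=q\prod_ku_k,\qquad E_k(H)=E_k/u_k .
\end{equation}
They can be computed along any $C^1$ path $(H_s)_{s\in[0,1]}$ from $0$ to $H$ in $\Omega$, as $u_k=u_k(1)$ with
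\begin{equation}\label{eq:path}
\log u_k(s)=\int_0^sa_k(\tau)\,d\tau,\qquad a_k(s)=\zeta_k\,\pi_k(H_s)\dot H_s .
\end{equation}
\end{theorem}

\begin{proof}
The first claim is \eqref{eq:product} at $H=0$. Let $f\in E_k$, and write $\pi=\pi_k(H_s)$, $f_s=f/u_k(s)$ and $\eta_s=(1-\pi)f_s$. By \eqref{eq:rot}, $\dot\pi\pi=-(1-\pi)a_k\pi$, where $a_k$ acts by multiplication. Since $\dot f_s=-a_kf_s$ and $f_s=\pi f_s+\eta_s$,
\[
\dot\eta_s=-\dot\pi f_s-(1-\pi)a_kf_s=-\big(\dot\pi+(1-\pi)a_k\big)\eta_s .
\]
This equation is linear and $\eta_0=0$, so $\eta_s=0$. Hence $E_k/u_k(s)\subseteq E_k(H_s)$. The same argument along the reversed path gives equality.

Consequently $\dot u_k=a_ku_k\in E_k$. As $E_k$ is closed, $u_k(s)\in1+E_k$. Finally,
\[
\frac d{ds}\theta(H_s)=M_{H_s}\dot H_s=\sum_ka_k,\qquad \dot H_s=\av{\dot H_s}_{H_s}+\sum_kc_ka_k,\qquad \av{\dot H_s}_{H_s}=\frac d{ds}P(H_s).
\]
Integration gives \eqref{eq:normal}.
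\end{proof}

On a finite space the product rule is the only constraint.

\begin{theorem}\label{thm:converse}
Let $X$ be finite, let $(E_k)$ be a splitting of $q$, and let $\zeta_k=1/c_k$ be positive numbers, not necessarily distinct. Put $\mathcal U_k=\{u\in1+E_k:u>0\}$. Then
\[
\Psi:\R\times\prod_k\mathcal U_k\to L,\qquad\Psi(t,u)=t+\sum_kc_k\log u_k,
\]
is a diffeomorphism. The formula $P(\Psi(t,u))=t$ defines a multithermal pressure on $L$, with $p_H=q\prod_ku_k$ and $M_H=\zeta_k$ on $E_k/u_k$.

Every multithermal pressure is the restriction to $\Omega$ of one of these. In particular it extends to $L$, and it is determined by $q$ and $M_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:prod}, $p=q\prod_ku_k$ is a probability measure. For $f\in E_k$ and $g\in E_l$ with $k\neq l$, the product rule and \eqref{eq:prod} give
\[
\av{f/u_k}_p=\Big\langle f\prod_{m\ne k}u_m\Big\rangle=0,\qquad
\av{fg/(u_ku_l)}_p=\Big\langle fg\prod_{m\ne k,l}u_m\Big\rangle=0 .
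\]
Counting dimensions, $L=\R\oplus\bigoplus_kE_k/u_k$. Therefore the differential
\begin{equation}\label{eq:dH}
dH=dt+\sum_kc_k\,du_k/u_k
\end{equation}
of $\Psi$ is invertible.

Next we show that $\Psi$ is proper. Jensen's inequality gives $\av{\log u_k}\le0$ and $\av{\log u_k}_p\ge-\log\av{1/u_k}_p=0$. Hence $\av H\le t\le\av H_p$ for $H=\Psi(t,u)$, and so $|t|\le\|H\|_\infty$. Also $u_k(x)\le1/q(x)$. If $H$ stays bounded, each $\log u_k$ is thus bounded above and their weighted sum is bounded below, so each $\log u_k$ is bounded.

A proper local diffeomorphism from a connected manifold to $L$ is a covering map, hence a diffeomorphism. Averaging \eqref{eq:dH} under $p$ gives $dP=\av{dH}_p$. Comparing \eqref{eq:dH} with $d\theta=\sum_kdu_k/u_k$ identifies $M_H$. The last claims follow from Theorem \ref{thm:normal}.
\end{proof}

\begin{remark}
Taking all $\zeta_k=1$ shows that every positive probability vector has a unique factorization $p=q\prod_ku_k$ with $u_k\in\mathcal U_k$. For general $\zeta_k$, convexity of $P$ then gives
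\[
P(H)=\max_{p>0}\Big\{\av H_p-\sum_kc_k\av{\log u_k}_p\Big\}.
\]
For a multiscale pressure with distinct temperatures, the sum is the weighted conditional Kullback--Leibler divergence of \cite{CCM}. Their entropic principle therefore extends to every multithermal system on a finite space.
\end{remark}

\section{Finite configuration spaces}\label{sec:finite}

In this section $2\le n=|X|<\infty$, all pressures are defined on $L$, and zero summands of a splitting are discarded.

\subsection{Elementary blocks}

Through Theorem \ref{thm:converse}, each of the following splittings defines a pressure, which we call a \emph{block}.

\paragraph{Gibbs blocks.} If $r=1$, then $P(H)=\zeta^{-1}\log\av{e^{\zeta H}}$.

\paragraph{Linear blocks.} If $r=2$ the product rule is automatic. Any proper nonzero subspace $E_1\subset L_0$ and its orthogonal complement $E_2$ form a splitting. The factor $u_1$ maximizes $\av{\log u}_H$ over $\mathcal U_1$, so $u_1q$ is the maximum-likelihood approximation of $p_H$ in a linear model. Factorizations of this kind are known from the entropy splitting of \cite{CKLMS}.

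\paragraph{Interlacing blocks.} Let $b:X\to\R$ be injective. The function $\lambda\mapsto\av{1/(\lambda-b)}$ has exactly $n-1$ zeros $\lambda_j$, one in each gap between consecutive values of $b$. The centered functions $f_j=1/(\lambda_j-b)$ satisfy
\[
f_if_j=\frac{f_i-f_j}{\lambda_j-\lambda_i},\qquad i\ne j.
\]
They are therefore orthogonal, and the lines $\R f_j$ form a splitting. For arbitrary positive $\zeta_1,\dots,\zeta_{n-1}$, the pressure is given by
\begin{equation}\label{eq:inter}
H=P(H)+\sum_j\frac1{\zeta_j}\log\frac{\mu_j-b}{\lambda_j-b},\qquad p_H=q\prod_j\frac{\mu_j-b}{\lambda_j-b},
\end{equation}
where $\mu_j$ ranges over the $j$-th gap. The $\mu_j$ are the classical elliptic coordinates of the point $\sqrt{p_H}$ of the unit sphere \cite{KM}.

\paragraph{Substitution.} Let $B\subset X$ with $2\le|B|<n$, and let $X/B$ be $X$ with $B$ collapsed to a point $*$. Given pressures $P'$ on $X/B$ and $P''$ on $B$, define
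\begin{equation}\label{eq:subst}
P(H)=P'(H'),\qquad H'=H\text{ on }X\setminus B,\qquad H'(*)=P''(H|_B).
\end{equation}
Then $p_H=p'_{H'}$ outside $B$, and $p_H=p'_{H'}(*)\,p''_{H|_B}$ on $B$. The operator $M_H$ acts as $M'_{H'}$ on functions that are constant on $B$. It acts as $M''_{H|_B}$ on centered functions supported in $B$. Hence substitution preserves multithermality.

\subsection{Classification}

\begin{theorem}\label{thm:class}
A pressure on a finite space is multithermal if and only if it is obtained by finitely many substitutions from Gibbs, linear and interlacing blocks.
\end{theorem}

Let $L_0(B)$ be the space of centered functions supported in $B$. A \emph{cluster} of a splitting is a set $B$ with $2\le|B|<n$ such that $L_0(B)$ is invariant under every $\pi_k$. A splitting without clusters is \emph{prime}. The main step is the next proposition. It is akin to the characterization of Reed--Solomon codes by the dimension of their products \cite{MZ}, but it makes no general-position assumption.

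\begin{proposition}\label{prop:prime}
In a prime splitting with $r\ge3$, there is an injective $b:X\to\R$ such that each $E_k$ is spanned by some of the functions $1/(\lambda_j-b)$.
\end{proposition}

\begin{proof}
For $\phi\in L$, let $C_k(\phi)$ be the symmetric operator $f\mapsto\pi_k(\phi f)$ on $E_k$. Let $\mathcal C_k=\{C_k(g):g\in E_l,\ l\ne k\}$. If a subspace of $E_k$ is invariant under $\mathcal C_k$, we may replace $E_k$ by this subspace and its orthogonal complement in $E_k$. The result is again a splitting, and it is again prime. We may therefore assume that each $E_k$ is irreducible under $\mathcal C_k$. A symmetric operator commuting with $\mathcal C_k$ is then a scalar.

Let $k,l,m$ be distinct, and let $f\in E_k$, $g\in E_l$, $h\in E_m$. We have $hf-C_k(h)f\in E_m$ and $gE_m\perp E_k$. Hence $C_k(gh)=C_k(g)C_k(h)$, and the same holds with $g$ and $h$ exchanged. Since $gh=C_l(h)g+C_m(g)h$,
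\begin{equation}\label{eq:star}
C_k(g)C_k(h)=C_k(h)C_k(g)=C_k\big(C_l(h)g\big)+C_k\big(C_m(g)h\big).
\end{equation}
In Steps 1--3 we assume that $\dim E_k\ge2$ for some $k$ and we find a cluster.

\smallskip\noindent\emph{Step 1: only one summand acts on $E_k$ by non-scalar operators.}
By irreducibility, some $C_k(g)$ with $g\in E_l$, $l\ne k$, is not a scalar. It then fails to commute with some member of $\mathcal C_k$. By \eqref{eq:star}, $J=[C_k(g),C_k(g')]\ne0$ for some $g'\in E_l$.

Let $m\ne k,l$, let $h,h'\in E_m$, and put $J'=[C_k(h),C_k(h')]$. Take the commutator of \eqref{eq:star} first with $C_k(g')$ and then with $C_k(h')$. This gives $JJ'=0$. Since $J'$ commutes with $C_k(E_l)$, it vanishes on the smallest $C_k(E_l)$-invariant subspace containing the range of $J$. By the commutation in \eqref{eq:star}, this subspace is invariant under all of $\mathcal C_k$, so it equals $E_k$. Hence $J'=0$, and $C_k(h)$ commutes with $\mathcal C_k$.

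Put $F=E_k\oplus E_l$ and $N=\bigoplus_{m\ne k,l}E_m\neq0$. We have shown that for $h\in N$ the operator $C_k(h)$ is a scalar $\chi(h)$.

\smallskip\noindent\emph{Step 2: $N$ acts on $E_l$ by the same scalars.}
Let $S=\{g\in E_l:C_k(g)\text{ is a scalar}\}$, a proper subspace of $E_l$. By \eqref{eq:star}, for $h\in N$ the range of the symmetric operator $C_l(h)-\chi(h)$ lies in $S$. The common kernel of these operators therefore contains the orthogonal complement of $S$ in $E_l$, and is nonzero. It is invariant under $C_l(N)$. It is also invariant under $C_l(E_k)$, which commutes with $C_l(N)$. So it equals $E_l$, and
\begin{equation}\label{eq:scalar}
\av{ff'h}=\chi(h)\av{ff'},\qquad f,f'\in F,\ h\in N .
\end{equation}

\smallskip\noindent\emph{Step 3: construction of a cluster.}
Let $h_0\in N$ represent the linear form $\chi$, and put $e=1+h_0$ and $\mathcal A=F+\R e$. By \eqref{eq:scalar}, $ff'\in\av{ff'}e+F$ for all $f,f'\in F$. Given $f\in F$, choose a unit vector $f'\in F$ orthogonal to $f$. Then $ff'\in F$, and $e=f'^2-f''$ for some $f''\in F$. Hence $fe=(ff')f'-ff''\in\mathcal A$. Thus $F\mathcal A\subseteq\mathcal A$, and then $e^2=f'(f'e)-f''e\in\mathcal A$.

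So $\mathcal A$ is an algebra of functions. It is spanned by the indicators of disjoint nonempty sets $B_1,\dots,B_d$, with $d=\dim F+1\ge3$. Since $\av e=1$, we have $F=\mathcal A\cap L_0$.

If all the $B_i$ are singletons, then $F=L_0(B)$ with $B=\bigcup_iB_i$. Here $B\ne X$ because $N\ne0$, so $B$ is a cluster.

Otherwise, say $|B_1|\ge2$. Then $L_0(B_1)\subseteq N$. Choose $a>0$ with $f=\one_{B_1}-a\one_{B_2}\in F$. The compression to $N$ of multiplication by $f$ preserves each $E_m\subseteq N$. Its quadratic form satisfies $\av{fh^2}\le\av{h^2}$, with equality exactly when $h$ is supported in $B_1$. Hence $L_0(B_1)$ is an eigenspace of this compression. It is therefore invariant under every projection of the splitting, and $B_1$ is a cluster.

\smallskip\noindent\emph{Step 4: all summands are lines.}
By Steps 1--3 we may write $E_k=\R f_k$ for all $k$. Put $f=f_1$ and $N=\bigoplus_{l\ge2}E_l$. The product rule reads
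\begin{equation}\label{eq:lines}
(f-m_l)f_l=\chi_lf,\qquad l\ge2,
\end{equation}
for some reals $m_l,\chi_l$. For $m\in\R$, the space $N_m=\{h\in N:(f-m)h\in\R f\}$ is spanned by the $f_l$ with $m_l=m$. Hence it is invariant under every $\pi_k$.

Let $B=\{f=m\}$ be nonempty. If $m\ne0$, evaluation on $B$ shows that $N_m=L_0(B)$. By primality, $B$ is a singleton. If $m=0$, then $N_0$ consists of the centered functions that are constant on $X\setminus B$. Its orthogonal complement in $L_0$ is $L_0(X\setminus B)$. Since $f$ is centered and nonzero, $|X\setminus B|\ge2$, so $X\setminus B$ would be a cluster.

Thus $f$ is injective and nowhere zero. It follows that $N_0=0$, so every $m_l$ is nonzero. Every $\chi_l$ is nonzero too, since otherwise the centered function $f_l$ would be supported on at most one point. Put $b=1/f$. Then \eqref{eq:lines} shows that $f_l$ is proportional to $1/(m_l^{-1}-b)$, while $f$ is proportional to $1/(0-b)$. These $n-1$ functions are centered and linearly independent, so their poles are the $n-1$ zeros $\lambda_j$.
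\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
We have seen that blocks and their substitutions are multithermal. For the converse we use induction on $n$. If the splitting of $P$ is prime, then $P$ is a Gibbs block for $r=1$, a linear block for $r=2$, and an interlacing block for $r\ge3$.

Suppose that it has a cluster $B$. Then $L_0(B)$ and its orthogonal complement, the centered functions constant on $B$, are invariant under all the $\pi_k$. Intersecting them with the $E_k$ gives a splitting of $q(\cdot\mid B)$ and a splitting of the image of $q$ on $X/B$. Let $P''$ and $P'$ be the corresponding pressures, with the same $\zeta_k$. Their substitution \eqref{eq:subst} is multithermal and has the same $q$ and $M_0$ as $P$. By Theorem \ref{thm:converse} it equals $P$.
\end{proof}

\subsection{Stability selects the multiscale measures}

Fix $q$ and two distinct temperatures. The multithermal pressures with these data are parametrized by the subspaces $E_1\subset L_0$. Only finitely many of them are multiscale, by \eqref{eq:Mms}. So for $n\ge3$ a generic solution of \eqref{eq:intro} with two temperatures is not hierarchical. The hierarchical solutions have an intrinsic description.

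\begin{theorem}\label{thm:stable}
A pressure on a finite space is multiscale if and only if it is multithermal and stable.
\end{theorem}

\begin{proof}
One implication was shown in \S\ref{sec:examples}. For the other we use induction on $n$.

Suppose that the splitting has a cluster $B$, so that $P$ is a substitution \eqref{eq:subst}. Restricting to Hamiltonians that are constant on $B$ shows that $P'$ is stable. The formula $p''_{H|_B}=p_H(\cdot\mid B)$ shows that $P''$ is stable. By induction both are multiscale. Concatenating their filtrations, first that of $P'$ and then that of $P''$ inside $B$, exhibits $P$ as a multiscale pressure.

A Gibbs block is multiscale. It remains to show that a prime splitting with $r\ge2$ distinct temperatures is never stable.

In such a splitting each $E_k$ separates the points of $X$. For $r\ge3$ this follows from Proposition \ref{prop:prime}. For $r=2$ we have $n\ge3$. If $E_1$, say, did not separate $x$ and $y$, then $L_0(\{x,y\})$ would lie in $E_2$ and $\{x,y\}$ would be a cluster.

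The closure of $\mathcal U_k$ is a bounded polytope of dimension $d_k=\dim E_k$, so it has at least $d_k+1$ facets. Each facet has the form $\{u(x)=0\}$. The point $x$ is unique: two affine functions $u\mapsto u(x)$ and $u\mapsto u(y)$ that vanish on the same hyperplane and equal $1$ at $u=1$ coincide. Now $\sum_k(d_k+1)=n-1+r>n$. Hence some $x$ defines a facet for two indices $k\ne l$.

Choose $v_k$ and $v_l$ in the relative interiors of these facets. They vanish at $x$ and are positive elsewhere. For $s,t\in(0,1)$ put
\[
H_{s,t}=c_k\log\big(s+(1-s)v_k\big)+c_l\log\big(t+(1-t)v_l\big).
\]
By Theorem \ref{thm:converse}, $p_{H_{s,t}}(x)=st\,q(x)$. Let $H$ correspond to $(s,t)=(\varepsilon^{\zeta_k},\varepsilon^{2\zeta_l})$ and $H'$ to $(s,t)=(\varepsilon^{2\zeta_k},\varepsilon^{\zeta_l})$. Both take the value $3\log\varepsilon$ at $x$, and elsewhere they have the same finite limit as $\varepsilon\to0$. Hence $\|H-H'\|_\infty\to0$. On the other hand,
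\[
|\theta(H)(x)-\theta(H')(x)|=|\zeta_l-\zeta_k|\,|\log\varepsilon|\to\infty .\qedhere
\]
\end{proof}

\section{Competition and ultrametricity}\label{sec:comp}

We return to an arbitrary probability space.

\begin{theorem}\label{thm:comp}
Let $P$ be a multithermal pressure on all of $L$, with inverse temperatures $\zeta_1<\dots<\zeta_r$. Then $P$ is competitive if and only if there is a filtration $\F_0\subseteq\dots\subseteq\F_r=\mathcal X$, with $\F_0$ trivial, such that $P$ is the multiscale pressure \eqref{eq:rec} with parameters $\zeta_1,\dots,\zeta_r$ in this order.
\end{theorem}

Sufficiency follows from \eqref{eq:Mms}. For the rest of the section $P$ is competitive. Put
\[
V_i=\R\oplus E_1\oplus\dots\oplus E_i,\qquad 0\le i\le r.
\]
We will show that each $V_i$ is a lattice, and hence the space of bounded functions measurable for a $\sigma$-algebra.

Fix $1\le j<r$, and write $U=V_j$ and $W=E_{j+1}\oplus\dots\oplus E_r$. The closure $\overline U$ of $U$ in $L^2(q)$ is the orthogonal complement of $W$, and $\overline U\cap L=U$. Let
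\[
\mathcal V=\{v\in1+W:v\gg0\}.
\]
Then $\av{vu}=\av u$ for all $v\in\mathcal V$ and $u\in\overline U$.

\begin{lemma}\label{lem:onto}
\textup{(a)} For every $w\gg0$ there is $u\in U$, $u\gg0$, with $wu\in\mathcal V$.

\textup{(b)} For every $v\in\mathcal V$ there is $H$ such that $p_H=vq$ and $E_k(H)=E_k$ for all $k\le j$.
\end{lemma}

\begin{proof}
We first show that $\zeta_r-M_H$ preserves positivity. Given sets $A$ and $B$, split both along $C=A\cap B$ and expand $\av{\one_A(\zeta_r-M_H)\one_B}_H$. The term $\av{\one_C(\zeta_r-M_H)\one_C}_H$ is nonnegative by \eqref{eq:dec}. The other three terms involve disjoint sets, so they are nonnegative by competitiveness. The claim follows by uniform approximation with simple functions.

Since $(\zeta_r-M_H)1=\zeta_r$, the norm of $M_H$ on $L$ is at most $2\zeta_r$. The projections $\pi_k(H)$ are therefore bounded on $L$ uniformly in $H$.

Fix $\phi\in L$ and signs $\epsilon_k=\pm1$. The equation
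\[
\dot H_s=\sum_k\epsilon_kc_k\,\pi_k(H_s)\phi,\qquad H_0=0,
\]
has a smooth and bounded right side, so it has a solution on $[0,1]$. By \eqref{eq:path}, the factors at $H=H_1$ satisfy
\[
\sum_k\epsilon_k\log u_k=\phi+\text{const}.
\]
Put $u'=\prod_{k\le j}u_k$ and $v'=\prod_{k>j}u_k$. By \eqref{eq:prod}, $u'\in U$, $\av{u'}=1$ and $v'\in\mathcal V$.

For (a), take $\phi=\log w$, with $\epsilon_k=-1$ for $k\le j$ and $\epsilon_k=1$ for $k>j$. Then $v'$ is a positive multiple of $wu'$.

For (b), take $\phi=\log v$ and all $\epsilon_k=1$. Then $u'v'=v$, because both sides have mean one. Since $\av{vu'}=\av{v/u'}=\av v=1$, we get $\av{v(u'+1/u'-2)}=0$, and so $u'=1$. Hence $\sum_{k\le j}\av{\log u_k}=0$. Jensen's inequality forces $u_k=1$ for all $k\le j$, and we conclude by \eqref{eq:normal}.
\end{proof}

Call a nonnegative function $g\in L$ \emph{thin} if the only $u\in U$ with $0\le u\le g$ is $u=0$.

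\begin{lemma}\label{lem:thin}
If $g$ is thin, then $\inf_{v\in\mathcal V}\av{vg}=0$.
\end{lemma}

\begin{proof}
For $\delta>0$, let $u_\delta$ be the minimizer over $\overline U$ of the strictly convex and coercive functional
\[
\tfrac12\|u\|^2+\tfrac1{2\delta}\|(u-g)^+\|^2-\av u .
\]
Put $v_\delta=u_\delta+\delta^{-1}(u_\delta-g)^+$. The Euler--Lagrange equation says that $v_\delta-1\perp\overline U$. Since $g\ge0$, we can write $v_\delta=wu_\delta$ with $1\le w\le1+1/\delta$.

Let $u$ be given by Lemma \ref{lem:onto}(a) for this $w$. Then $w(u-u_\delta)$ is orthogonal to $u-u_\delta\in\overline U$, so $u_\delta=u$. Thus $u_\delta\gg0$ and $v_\delta\in\mathcal V$.

The minimum of the functional is at most $0$. This gives $\|u_\delta\|\le2$ and $\|(u_\delta-g)^+\|^2\le\delta$. Every weak limit point of $u_\delta$ as $\delta\to0$ therefore lies in $\overline U$ and between $0$ and $g$. By thinness it is zero, and so $\av{u_\delta}\to0$. Finally, $v_\delta g\le u_\delta g+v_\delta u_\delta$ pointwise, whence
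\[
\av{v_\delta g}\le(\|g\|_\infty+1)\av{u_\delta}\to0 .\qedhere
\]
\end{proof}

The next lemma uses the Beurling--Deny contraction property of Dirichlet forms, at a Hamiltonian chosen so that the lower levels contribute almost nothing.

\begin{lemma}\label{lem:lattice}
Suppose that, for each $i<j$, $V_i=L^\infty(\F_i)$ for some $\sigma$-algebra $\F_i$. Then $f^+\in U$ for every $f\in U$.
\end{lemma}

\begin{proof}
The sets $\{u\in U:0\le u\le f^\pm\}$ are weakly compact in $L^2(q)$. Let $u_\pm$ maximize $\av u$ over them. The functions $g_\pm=f^\pm-u_\pm$ are thin and have disjoint supports, and $g_+-g_-\in U$. It suffices to show that $g_+=0$.

For $v\in\mathcal V$ we have $\av{vg_+}-\av{vg_-}=\av{g_+-g_-}$. Lemma \ref{lem:thin} applied to $g_+$ shows that this constant is at most $0$. Applied to $g_-$, it shows that the constant is at least $0$. Hence $\av{vg_+}=\av{vg_-}$ for all $v\in\mathcal V$.

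Given $\varepsilon\in(0,1)$, choose $v^*\in\mathcal V$ with $\av{v^*g_\pm}\le\varepsilon^2$. Put $v=\varepsilon+(1-\varepsilon)v^*\in\mathcal V$, and let $H$ be given by Lemma \ref{lem:onto}(b). For $i\le j$, the operator $\Pi_i=\pi_0(H)+\dots+\pi_i(H)$ is the $p_H$-orthogonal projection onto $V_i$.

Let $i<j$. Since $\E_q[v\mid\F_i]=\E_q[v^*\mid\F_i]=1$, the measures $p_H$ and $q$ agree on $\F_i$, and $\Pi_ig_\pm=\E_q[vg_\pm\mid\F_i]$. The function $\E_q[v^*g_\pm\mid\F_i]$ takes values in $[0,\|g_\pm\|_\infty]$ and has mean at most $\varepsilon^2$. Therefore
\begin{equation}\label{eq:small}
\av{(\Pi_ig_\pm)^2}_H^{1/2}\le\varepsilon\big(\|g_\pm\|_\infty+\|g_\pm\|_\infty^{1/2}\big),\qquad i<j .
\end{equation}

With $\zeta_0=0$, consider the operator
\[
Q=\sum_{k>j}(\zeta_k-\zeta_j)\pi_k(H)=M_H-\zeta_j+\sum_{i=0}^{j-1}(\zeta_{i+1}-\zeta_i)\Pi_i .
\]
It vanishes on $U$, so $Qg_+=Qg_-$. We have $g_+g_-=0$, and $\av{g_+M_Hg_-}_H\le0$ by competitiveness. Together with \eqref{eq:small}, this gives
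\[
\av{g_+Qg_+}_H=\av{g_+Qg_-}_H\le\sum_{i=0}^{j-1}(\zeta_{i+1}-\zeta_i)\av{\Pi_ig_+\,\Pi_ig_-}_H\le C\varepsilon^2,
\]
with $C$ independent of $\varepsilon$. On the other hand $p_H\ge\varepsilon q$, so
\[
\av{g_+Qg_+}_H\ge(\zeta_{j+1}-\zeta_j)\av{(g_+-\Pi_jg_+)^2}_H\ge(\zeta_{j+1}-\zeta_j)\,\varepsilon\inf_{u\in U}\|g_+-u\|^2 .
\]
Letting $\varepsilon\to0$ yields $g_+\in\overline U\cap L=U$. Since $g_+$ is thin, it is zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
We show by induction that $V_j=L^\infty(\F_j)$, where $\F_j=\{B\in\mathcal X:\one_B\in V_j\}$. This is clear for $j=0$ and $j=r$. For $0<j<r$, Lemma \ref{lem:lattice} shows that $V_j$ is a vector lattice. It contains the constants and is closed under bounded almost everywhere convergence, so $\F_j$ is a $\sigma$-algebra. For $f\in V_j$ and $a\in\R$,
\[
\one_{\{f>a\}}=\lim_{m\to\infty}\min\big(1,m(f-a)^+\big)\in V_j .
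\]
Hence $V_j=L^\infty(\F_j)$.

The condition $u_k\in1+E_k$ now says that $u_k$ is $\F_k$-measurable and $\E_q[u_k\mid\F_{k-1}]=1$. Given $H$, take the factors in \eqref{eq:normal} and put
\[
P_\ell=P(H)+\sum_{k\le\ell}c_k\log u_k .
\]
Then $P_r=H$, $P_0=P(H)$, each $P_\ell$ is $\F_\ell$-measurable, and $e^{\zeta_\ell P_\ell}=e^{\zeta_\ell P_{\ell-1}}u_\ell$. Conditioning on $\F_{\ell-1}$ gives \eqref{eq:rec}.
\end{proof}

\section{Effective temperatures and Ruelle cascades}\label{sec:rpc}

Let $X$ be a standard Borel space. Fix $0<\zeta_1<\dots<\zeta_r=1$ and a filtration $\F_0\subseteq\dots\subseteq\F_r=\mathcal X$ with $\F_0$ trivial. Let $q_\ell(y,\cdot)$ be a regular conditional distribution of $q$ given $\F_\ell$.

Let $(\nu_\alpha)_{\alpha\in\N^{r-1}}$ be the Ruelle cascade with parameters $\zeta_1,\dots,\zeta_{r-1}$. These are the normalized products, along the branches of the infinitary tree, of the points of independent Poisson processes with intensity $\zeta_\ell x^{-1-\zeta_\ell}dx$ at depth $\ell$. Independently of the weights, attach marks in $X$ to the vertices. The marks at depth one are i.i.d.\ with law $q$. The children of a vertex $\alpha$ of depth $\ell$ receive conditionally independent marks with law $q_\ell(y_\alpha,\cdot)$. The \emph{marked cascade} is the random probability measure
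\begin{equation}\label{eq:rpc}
\widehat G=\sum_{\alpha\in\N^{r-1}}\nu_\alpha\,q_{r-1}(y_\alpha,\cdot),
\end{equation}
with $\widehat G=q$ if $r=1$. Its pure states $q_{r-1}(y_\alpha,\cdot)$ are the leaves of an ultrametric tree, and their weights are Poisson--Dirichlet.

We use the following standard identity \cite[Theorem 2.9]{PanBook}. Attach i.i.d.\ uniform variables to the non-root vertices, and let $Y_{r-1}$ be a bounded function of the $r-1$ variables along a branch. Define $Y_{\ell-1}=\zeta_\ell^{-1}\log\E_\ell\,e^{\zeta_\ell Y_\ell}$, where $\E_\ell$ integrates the $\ell$-th variable. Then
\begin{equation}\label{eq:rpcid}
\E\log\sum_\alpha\nu_\alpha e^{Y_{r-1}(\alpha)}=Y_0 .
\end{equation}

\begin{theorem}\label{thm:rpc}
Let $G$ be a random probability measure on a standard Borel space, let $q=\E G$, and let $K_H$ be the two-replica operator \eqref{eq:K}. The following are equivalent.
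\begin{enumerate}
\item[(a)] There are constants $0<\zeta_1<\dots<\zeta_r=1$ such that, for all $H$ in a neighbourhood of $0$ in $L$, the operator $\prod_k(1-K_H-\zeta_k)$ annihilates the functions centered under $\E G_H$.
\item[(b)] $G$ has the law of a marked cascade \eqref{eq:rpc}.
\end{enumerate}
The parameters $\zeta_k$ can be taken to be the same in (a) and (b).
\end{theorem}

The normalization $\zeta_r=1$ is no restriction. The operator $K_H$ is positive semidefinite, so no eigenvalue of $M_H$ exceeds $1$, and the value $1$ can always be added to the list. Thus (a) says exactly that the quenched pressure is multithermal near $0$.

\begin{proof}
Consider a marked cascade, and let $P_\ell$ be given by \eqref{eq:rec}. Since $\zeta_r=1$, we have $q_{r-1}(y,e^H)=e^{P_{r-1}(y)}$ for $q$-almost every $y$. Every mark has law $q$, and the marks can be generated from uniform variables. Apply \eqref{eq:rpcid} with $Y_{r-1}(\alpha)=P_{r-1}(y_\alpha)$. Then $Y_\ell$ is $P_\ell$ evaluated at the mark of depth $\ell$, so
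\begin{equation}\label{eq:same}
\E\log\widehat G(e^H)=P_0(H).
\end{equation}
Together with \eqref{eq:Mms}, this shows that (b) implies (a).

Assume (a). For each $f\in L$, the map
\[
H\mapsto\prod_k(M_H-\zeta_k)\big(f-\av f_H\big)
\]
is real analytic on $L$ and vanishes near $0$, so it vanishes identically. The quenched pressure \eqref{eq:quenched} is therefore multithermal on all of $L$. It is also competitive. By Theorem \ref{thm:comp}, it is the multiscale pressure of some filtration.

Let $\widehat G$ be the marked cascade of this filtration. By \eqref{eq:same}, $\E\log G(e^H)=\E\log\widehat G(e^H)$ for all $H\in L$. Take $H=\log(1+tf)$, with $f$ bounded and $t$ small, and expand in $t$. This gives $\E[G(f)^m]=\E[\widehat G(f)^m]$ for every $m$. The bounded random variables $G(f)$ and $\widehat G(f)$ therefore have the same law, for every bounded measurable $f$. By the Cram\'er--Wold theorem, $G$ and $\widehat G$ have the same finite-dimensional distributions, and hence the same law.
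\end{proof}

\begin{remark}
Condition (a) cannot be imposed at $H=0$ alone. Consider a Dirichlet process with a non-atomic base measure of total mass $a$. Then $K_0=1/(1+a)$ on centered functions, so there is a single effective temperature at $H=0$. Its weights have law $PD(0,a)$, so it is not a marked cascade. By Theorem \ref{thm:rpc}, its spectrum must change under some arbitrarily small tilts.
\end{remark}

\section{Conclusions}

We have determined when effective temperatures imply a hierarchy. Temperatures that do not depend on the Hamiltonian force the product rule \eqref{eq:product}, and with it the normal form \eqref{eq:normal}. On a finite space this leaves exactly two families of blocks besides Gibbs measures, and stability reduces the solutions to the multiscale measures. For quenched systems no further assumption is needed. The tree, the ordering of the temperatures and the Poisson--Dirichlet weights all follow from the fluctuation--dissipation relations.

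The results are static, and they assume finitely many strictly positive inverse temperatures. The list of exceptional blocks is proved only for finite spaces. We do not claim that any particular spin-glass model satisfies the hypothesis of Theorem \ref{thm:rpc}. An extension to a continuum of temperatures, as in full replica symmetry breaking, remains open. So does a quantitative version in which the temperatures are only approximately constant.

\end{document}
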